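# Sign symmetry and exact recovery in entropy-regularized permutation synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lindsey and Shi that, for uncorrupted data, entropic regularization selects the ground truth among the solutions of semidefinite programming (SDP) relaxations of partial permutation synchronization. Reversing the sign of all keypoints that share a registry point changes neither the cost nor the entropy. In the weakest relaxation the unique minimizer is therefore fixed by each such reversal, so it vanishes on every false correspondence. This observation replaces the Gibbs variational principle, the removal of a null space, and the matrix exponentials of the original proof. It also applies to incomplete data and to other strictly convex regularizers.

## 1 Introduction

Reconstructing a 3D scene from photographs requires deciding which keypoints, detected in different images, show the same physical point. Matches are usually computed for one pair of images at a time and must then be reconciled.

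*Partial permutation synchronization* (PPS) is a mathematical model of this task. An unknown binary matrix $P^{(i)}$ assigns the keypoints of image $i$ to a common registry of points, and the data are estimates $Q^{(i,j)}$ of the products $P^{(i)}P^{(j)\top}$. A natural relaxation maximizes $\operatorname{Tr}[QX]$ over positive semidefinite matrices $X$ with constrained diagonal blocks.

This objective rewards observed matches but does not penalize invented ones, so it can have many maximizers even for perfect data. Lindsey and Shi [9, Theorems 1 and 2] proved that the von Neumann entropy breaks the tie correctly: the ground truth has the least entropy among the maximizers, and the regularized solutions converge to it. We show that both statements follow from a symmetry.

### 1.1 Related Work

Approaches to permutation synchronization include spectral methods [10], convex relaxation [4], and projected power iterations [7]. The relaxations studied here are those of [9], which builds on the regularization framework of [8].

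The only proof of the recovery theorems that we know is in [9, Appendices A and B]. It applies the quantum Gibbs variational principle three times. The first application finds the entropy minimizer among the optimal solutions, after a change of basis has removed their common null space. The second shows that the regularized solution is block-diagonal. The third writes each block as a matrix exponential, which is evaluated in order to take the limit.

The convergence statement can also be deduced from the first statement, since regularized solutions generally tend to the optimal solution of least entropy [5, Lemma 3.1 and Remark 3.2]. That route still requires identifying this solution, which is the step that symmetry makes immediate.

Our tools are classical. Invariant convex programs have invariant solutions, a principle developed for SDPs by Gatermann and Parrilo [6]. Conjugation by diagonal unitary matrices is a familiar way to remove off-diagonal entries [1]. Comparing the regularized solution with an unregularized one is also standard; see, e.g., [2, Lemma 1]. From [9] we retain, and reprove, two elementary observations: the description of the optimal set by its entries, and the fact that a unit-diagonal matrix with no false correspondences satisfies the strongest block constraints.

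### 1.2 Our Contributions

The recovery theorems are due to [9]. Our contribution is their proof by sign symmetry.

- We derive both theorems, for all three relaxations in [9], from one short lemma. The proof needs no dual variables and no formula for the solution, and singular matrices need no separate treatment. The strict convexity of the entropy, which [9] also uses, is proved below from the scalar Jensen inequality.
- We recover the explicit solution found in [9] by minimizing a function of one variable. The two theorems do not depend on this calculation.
- We show that the same proof covers missing correspondences, nonuniform weights, and other regularizers.

### 1.3 Outline

Section 2 defines the relaxations and the entropy. Section 3 states the theorems and proves the symmetry lemma, and Section 4 gives the extension. Appendices A and B deduce the theorems from the lemma, and Appendix C derives the explicit solution.

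## 2 Preliminaries

In this section we fix notation and record one fact about the cost and one about the entropy.

### 2.1 Partial permutation synchronization

There are $N$ images. Image $i$ has $K^{(i)}\ge1$ keypoints, and $L:=\sum_i K^{(i)}$. The ground truth consists of *row-partial permutation matrices* $P^{(i)}\in\{0,1\}^{K^{(i)}\times M}$, which have exactly one 1 in each row and at most one in each column. Stack them into $P\in\{0,1\}^{L\times M}$. Throughout, the data are uncorrupted:
$$Q=PP^\top .$$

Index the keypoints by $a,b\in\{1,\dots,L\}$. We call $\mathcal I_m:=\{a:P_{am}=1\}$ the *track* of registry point $m$, and set $L_m:=|\mathcal I_m|$. We discard empty tracks, so the tracks partition the keypoints. Write $a\sim b$ if $a$ and $b$ lie in the same track. Then $Q_{ab}=1$ if $a\sim b$, and $Q_{ab}=0$ otherwise. Distinct keypoints of one image lie in different tracks, so $L_m\le N$.

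Let $X^{(i,i)}$ be the diagonal block of a symmetric matrix $X\in\mathbb R^{L\times L}$ that belongs to image $i$. The *strong*, *weak*, and *Goemans–Williamson-type* SDPs maximize $\operatorname{Tr}[QX]$ over the respective sets
$$
\begin{aligned}
\mathcal F_{\rm strong}&:=\{X\succeq0:\ X^{(i,i)}=\mathbf I\ \text{ for all } i\},\\
\mathcal F_{\rm weak}&:=\{X\succeq0:\ \operatorname{diag}(X)=\mathbf 1,\ \ \mathbf 1^\top X^{(i,i)}\mathbf 1=K^{(i)}\ \text{ for all } i\},\\
\mathcal F_{\rm GW}&:=\{X\succeq0:\ \operatorname{diag}(X)=\mathbf 1\}.
\end{aligned}
$$
From the definitions,
$$Q\in\mathcal F_{\rm strong}\subseteq\mathcal F_{\rm weak}\subseteq\mathcal F_{\rm GW}.\tag{2.1}$$

Every $X\in\mathcal F_{\rm GW}$ has $|X_{ab}|\le1$, because its $2\times2$ principal minors are nonnegative. Hence the closed convex set $\mathcal F_{\rm GW}$ is compact, and on it the affine function $G(X):=\operatorname{Tr}[Q^2]-\operatorname{Tr}[QX]$ satisfies
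$$G(X)=\sum_{a\sim b}(1-X_{ab})=\sum_{a\sim b}|X_{ab}-Q_{ab}|,\tag{2.2}$$
where the sums run over ordered pairs. Thus the cost measures exactly the error within tracks.

### 2.2 Entropic regularization

Let $f(t):=t\log t-t$, with $f(0)=0$. This function is continuous, strictly convex, and at least $-1$ on $[0,\infty)$. With the sign convention of [9], the von Neumann entropy of $X\succeq0$ is
$$S(X):=\operatorname{Tr}f(X)=\operatorname{Tr}[X\log X]-\operatorname{Tr}[X].$$
It is continuous, depends only on the eigenvalues of $X$, and is at least $-L$.

For $\beta>0$, the three *regularized SDPs* minimize $-\operatorname{Tr}[QX]+\beta^{-1}S(X)$ over the three sets above. Equivalently, they minimize $\beta G+S$.

The entropy is strictly convex. We need this in the form
$$S\Big(\frac{X+Y}2\Big)<\frac{S(X)+S(Y)}2\qquad\text{for distinct }X,Y\succeq0,\tag{2.3}$$
and we include the textbook argument (cf. [3]). For a unit vector $u$, Jensen's inequality in an eigenbasis of $X$ gives $f(u^\top Xu)\le u^\top f(X)u$, with equality only if $u$ is an eigenvector of $X$. If $\{u_j\}$ is an orthonormal eigenbasis of $X+Y$, then
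$$
S\Big(\frac{X+Y}2\Big)=\sum_j f\Big(\frac{u_j^\top Xu_j+u_j^\top Yu_j}2\Big)
\le\sum_j\frac{f(u_j^\top Xu_j)+f(u_j^\top Yu_j)}2\le\frac{S(X)+S(Y)}2 .
$$
If the second inequality is tight, both $X$ and $Y$ are diagonal in this basis. If the first is tight, their diagonals in this basis agree. So equality throughout forces $X=Y$.

## 3 The role of sign symmetry

We now state the results of [9, Theorems 1 and 2, Remark 3] and explain the symmetry behind them.

**Theorem 1.** *Let $Q=PP^\top$ as in Section 2.1. For each of the three unregularized SDPs, $Q$ is an optimal solution, and $S(Q)<S(X)$ for every other optimal solution $X$.*

**Theorem 2.** *Let $Q=PP^\top$ as in Section 2.1. For each $\beta>0$, the three regularized SDPs have the same unique solution $X_\beta$, and*
$$\sum_{a,b}\big|(X_\beta)_{ab}-Q_{ab}\big|\le\frac{L\log N}{\beta}.$$
*In particular, $X_\beta\to Q$ as $\beta\to\infty$.*

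**Remark 3.** The convergence is in fact exponential. The matrix $X_\beta$ vanishes between different tracks, and its block on $\mathcal I_m$ is
$$\tau_m\mathbf I+(1-\tau_m)\mathbf 1\mathbf 1^\top,\qquad \tau_m=\frac{L_m}{e^{\beta L_m}+L_m-1}.\tag{3.1}$$

By (2.2), the cost controls the entries within tracks. What remains is to show that the entries between tracks vanish.

Let $D_m$ be the diagonal matrix with entries $-1$ on $\mathcal I_m$ and $+1$ elsewhere. We call $X\mapsto D_mXD_m$ the *flip* of track $m$. It negates $X_{ab}$ when exactly one of $a,b$ lies in $\mathcal I_m$, and leaves the other entries alone. In particular it fixes every entry with $a\sim b$, including the diagonal. As an orthogonal conjugation, it also preserves eigenvalues. Therefore **every flip preserves $\mathcal F_{\rm GW}$, $G$, and $S$.**

**Lemma 4.** *Let $\beta\ge0$, and let $\mathcal A\subseteq\mathcal F_{\rm GW}$ be a nonempty compact convex set that is preserved by every flip. Then $\beta G+S$ has a unique minimizer $X$ on $\mathcal A$, and $X_{ab}=0$ whenever $a\not\sim b$.*

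*Proof.* A minimizer $X$ exists by compactness. It is unique by (2.3), since $G$ is affine. Any flip of $X$ is again a minimizer, so it equals $X$. If $a\not\sim b$, flipping the track of $a$ gives $X_{ab}=-X_{ab}$. ∎

Theorem 1 follows by taking $\mathcal A$ to be the zero set of $G$ in $\mathcal F_{\rm GW}$ (Appendix A), and Theorem 2 by taking $\mathcal A=\mathcal F_{\rm GW}$ (Appendix B). Flips need not preserve $\mathcal F_{\rm weak}$. This does not matter, because in both cases the minimizer lies in the smallest set in (2.1).

## 4 Missing correspondences and other regularizers

Lemma 4 uses neither the formula for the entropy nor the fact that every true match is observed. We can therefore relax both assumptions.

**Proposition 5.** *Let $W\in\mathbb R^{L\times L}$ be symmetric and entrywise nonnegative, with $W_{ab}=0$ whenever $a\not\sim b$. Suppose that each track is connected in the graph of positive entries of $W$. Let $R:\mathcal F_{\rm GW}\to\mathbb R$ be continuous, strictly convex, and preserved by every flip. Then, on each of the three feasible sets:*

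1. *$Q$ maximizes $\operatorname{Tr}[WX]$, and it is the unique minimizer of $R$ among the maximizers.*
2. *For $\beta>0$, the function $-\operatorname{Tr}[WX]+\beta^{-1}R(X)$ has a unique minimizer. This minimizer is the same for all three sets and tends to $Q$ as $\beta\to\infty$.*

**Remark 6.** For example, $W$ may be obtained from $Q$ by deleting matches without disconnecting any track, and $R$ may be the entropy or the squared Frobenius norm.

*Proof.* Write $X\in\mathcal F_{\rm GW}$ as the Gram matrix of unit vectors $x_a$, and set
$$G_W(X):=\operatorname{Tr}[WQ]-\operatorname{Tr}[WX]=\sum_{a\sim b}W_{ab}(1-X_{ab})=\frac12\sum_{a\sim b}W_{ab}\|x_a-x_b\|^2 .$$
Distinct $a\sim b$ are joined by a simple path with fewer than $N$ edges, each of weight at least $w$, the smallest positive entry of $W$. Applying the triangle and Cauchy–Schwarz inequalities along this path gives
$$2(1-X_{ab})=\|x_a-x_b\|^2\le N\,G_W(X)/w .$$
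Thus $G\le\kappa G_W$ on $\mathcal F_{\rm GW}$ for some constant $\kappa>0$, and the nonnegative functions $G$ and $G_W$ have the same zero set there.

The function $G_W$ is affine and preserved by flips, so the proof of Lemma 4 applies to $\beta G_W+R$. The arguments of Appendices A and B then apply with $G_W$ and $R$ in the objective. Only the final estimate changes: the regularized minimizer $X$ satisfies
$$\sum_{a,b}|X_{ab}-Q_{ab}|=G(X)\le\kappa\,G_W(X)\le\frac{\kappa}{\beta}\Big(R(Q)-\min_{\mathcal F_{\rm GW}}R\Big),$$
which tends to zero. ∎

## Appendix A. Proof of Theorem 1

By (2.2), $G\ge0=G(Q)$ on $\mathcal F_{\rm GW}$. By (2.1), $Q$ is therefore optimal for all three SDPs, and every optimal solution of any of them lies in
$$\mathcal A:=\{X\in\mathcal F_{\rm GW}:G(X)=0\}=\{X\in\mathcal F_{\rm GW}:X_{ab}=1\text{ whenever }a\sim b\}.$$
This set is nonempty, compact, convex, and preserved by flips. By Lemma 4 with $\beta=0$, the entropy has a unique minimizer on $\mathcal A$, and its entries with $a\not\sim b$ are $0$. Its entries with $a\sim b$ are $1$, so it is $Q$. ∎

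## Appendix B. Proof of Theorem 2

By Lemma 4, $\beta G+S$ has a unique minimizer $X_\beta$ on $\mathcal F_{\rm GW}$, and $(X_\beta)_{ab}=0=Q_{ab}$ whenever $a\not\sim b$. Distinct keypoints of one image lie in different tracks, so $X_\beta\in\mathcal F_{\rm strong}$. By (2.1), $X_\beta$ is the unique solution of all three regularized SDPs.

Comparison with $Q$ gives $\beta G(X_\beta)+S(X_\beta)\le S(Q)$. Using (2.2) and $S\ge-L$, we obtain
$$\sum_{a,b}\big|(X_\beta)_{ab}-Q_{ab}\big|=G(X_\beta)\le\frac{S(Q)+L}{\beta}.$$
This proves convergence. The nonzero eigenvalues of $Q$ are the track sizes $L_m\le N$, so $S(Q)+L=\sum_mL_m\log L_m\le L\log N$, which gives the stated bound. ∎

## Appendix C. Proof of the formula in Remark 3

Appendix B shows that $X_\beta$ vanishes between tracks. Fix a track of size $n=L_m$. If $n=1$, then (3.1) just says that the diagonal entry is $1$, so assume $n\ge2$.

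Permuting the indices within this track preserves $\mathcal F_{\rm GW}$, $G$, and $S$, and hence fixes $X_\beta$ by uniqueness. The block therefore has the form $t\mathbf I+(1-t)\mathbf 1\mathbf 1^\top$. Its eigenvalues are $t$, with multiplicity $n-1$, and $n-(n-1)t$.

Now vary $t$ with the other blocks held fixed. The matrix lies in $\mathcal F_{\rm GW}$ exactly when $0\le t\le n/(n-1)$. Up to an additive constant, $\beta G+S$ equals the strictly convex function
$$g(t)=\beta n(n-1)t+(n-1)f(t)+f\big(n-(n-1)t\big).$$
Its derivative
$$g'(t)=(n-1)\Big[\beta n+\log\frac{t}{n-(n-1)t}\Big]$$
vanishes at $t=n/(e^{\beta n}+n-1)\in(0,1)$. This point is therefore the unique minimizer of $g$, which proves (3.1). ∎

## References

[1] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *Amer. Math. Monthly*, 107(7):602–608, 2000.

[2] Y. Cai and M. Lindsey. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.

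[3] E. A. Carlen. Trace inequalities and quantum entropy: an introductory course. In *Entropy and the Quantum*, Contemp. Math. 529, pages 73–140. AMS, 2010.

[4] Y. Chen, L. J. Guibas, and Q.-X. Huang. Near-optimal joint object matching via convex relaxation. arXiv:1402.1473, 2014.

[5] S. P. Chhatoi and J. B. Lasserre. Shannon- and von Neumann-entropy regularizations of linear and semidefinite programs. arXiv:2503.23815, 2025.

[6] K. Gatermann and P. A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra*, 192:95–128, 2004.

[7] V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.

[8] M. Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv preprint, 2023.

[9] M. Lindsey and Y. Shi. Fast entropy-regularized SDP relaxations for permutation synchronization. arXiv:2506.20191, 2025.

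[10] D. Pachauri, R. Kondor, and V. Singh. Solving the multi-way matching problem by permutation synchronization. In *Advances in Neural Information Processing Systems 26*, 2013.
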